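# A Short Proof of the Equivalence of Variational and Laplace-Profile Location Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Laplace approximation is centred at the posterior mode, and its location can be corrected either by a variational Bayes shift or by volume-corrected profiling of each marginal. Jamil and Rue (2026) showed that the two corrections agree to order $n^{-2}$. We give a shorter, elementary proof. In Cholesky coordinates, the volume slope is a sum of third derivatives with one term missing. An exact integration by parts shows that the profile mean supplies that term. Jensen's inequality confines the variational maximiser to a bounded set, where its stationarity equation returns the same sum. The argument needs no Schur complement, no expansion of a normalising constant, and no comparison of divergences.

## 1 Introduction

Let $\ell(\vartheta)=\log\pi(\vartheta\mid y)$ be the log-posterior of a parameter $\vartheta\in\mathbb R^m$ given $n$ observations. Write $\vartheta^*$ for its mode, $H(\vartheta)=-\nabla^2\ell(\vartheta)$ for its negative Hessian, and $\Omega=H(\vartheta^*)^{-1}$. Laplace's method replaces the posterior by $\mathrm N_m(\vartheta^*,\Omega)$, whose centre generally misses the posterior mean by a term of order $n^{-1}$ (Lindley, 1980; Tierney & Kadane, 1986).

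One remedy is the variational Bayes (VB) correction of van Niekerk and Rue (2024). It retains the covariance $\Omega$ and moves the centre by
$$
\hat\delta=\operatorname*{arg\,max}_{\delta\in\mathbb R^m}\mathcal L(\delta),
\qquad
\mathcal L(\delta)=\operatorname E_{\vartheta\sim \mathrm N_m(\vartheta^*+\delta,\Omega)}\{\ell(\vartheta)\}.
\tag{1}
$$

A second remedy descends from the simplified Laplace approximation of Rue et al. (2009). For the $j$th marginal, Jamil and Rue (2026) scan the posterior in the direction $v_j=\Omega_{\cdot j}/\sqrt{\Omega_{jj}}$ and form the corrected log-profile
$$
h_j(t)=\ell(\vartheta^*+tv_j)+t\gamma_j',
\qquad
\gamma_j'=-\frac12\frac{d}{dt}\log\bigl|H_{-j}(\vartheta^*+tv_j)\bigr|\Big|_{t=0},
\tag{2}
$$
where $H_{-j}$ omits row and column $j$ of $H$. The number $\gamma_j'$ is the *volume slope*, taken as zero when $m=1$. The density $p_j(t)\propto\exp\{h_j(t)\}$ then gives the marginal mean
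$$
\bar\vartheta_j=\vartheta_j^*+\sqrt{\Omega_{jj}}\,\operatorname E_{p_j}(t).
\tag{3}
$$
Their main theoretical result, the proposition entitled *Equivalence of Location Corrections*, states that $\bar\vartheta_j=\vartheta_j^*+\hat\delta_j+O(n^{-2})$.

This article contributes a simpler proof of that result. We keep Jamil and Rue's plan of identifying the leading term of each correction, and shorten its three longest steps: evaluating the volume slope, computing the profile mean, and locating the VB maximiser.

The proof covers every fixed dimension and every global maximiser of (1). It requires neither log-concavity nor derivatives away from the mode. Although the result arose in structural equation modelling, no feature of those models is used.

Section 2 sets out the regularity conditions. Section 3 derives the result from three lemmas, two of which are proved in the appendix. Section 4 compares the argument with earlier work, and Section 5 concludes.

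## 2 Preliminaries

Throughout, $m$ is fixed, $n\to\infty$ along a given data sequence, and assertions are made for sufficiently large $n$. As in Jamil and Rue (2026), the posterior density is positive on $\mathbb R^m$ and $\vartheta^*$ is its global maximiser. Those authors describe their regularity conditions mostly in words. We use the following explicit form.

- **(C1) Local smoothness.** On a ball of fixed radius about $\vartheta^*$, the first five derivatives of $\ell$ are continuous and uniformly $O(n)$. Also, $H(\vartheta^*)\succ0$ and $\Omega=O(n^{-1})$.

- **(C2) Tail decay.** For every fixed $r>0$ and every $j$,
$$
\Pr(\|\vartheta-\vartheta^*\|>r\mid y)\to0,
\qquad
\int_{|t|>r\sqrt n}|t|\,p_j(t)\,dt=O(n^{-3/2}).
$$

- **(C3) Gaussian integrability.** If $\delta=O(n^{-1/2})$, then $\ell(\vartheta^*)-\mathcal L(\delta)=O(n)$.

Condition (C1) is the smoothness used in their quartic expansion of $h_j$. Condition (C2) is weaker than exponential tail decay, which makes both quantities exponentially small.

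Condition (C3) is implicit in their proof, which neglects the tails of $\ell$ in Gaussian averages. Negligible tails would give $O(1)$, whereas we ask only for $O(n)$. In the classical Laplace setting, (C3) holds as soon as the objective (1) is finite. Appendix C verifies these claims and shows that the result would be false if (C3) were simply omitted.

## 3 Comparison of the Location Corrections

Fix $j$, relabel the parameters so that $j=1$, and put $\varepsilon=n^{-1/2}$. We first choose coordinates adapted to the scan, and then evaluate each correction in them.

### 3.1 Triangular Whitening

Take the Cholesky factorisation
$$
\Omega=LL^\top,
\qquad
L=\begin{pmatrix}\sigma&0\\ *&M\end{pmatrix},
\qquad
\sigma=\sqrt{\Omega_{11}}.
\tag{4}
$$
With $e_1$ the first basis vector, $\Omega e_1=\sigma Le_1$, so the first column of $L$ is $v_1$. The scan therefore runs along the first axis of the whitened log-posterior
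$$
f(z)=\ell(\vartheta^*+Lz)-\ell(\vartheta^*).
$$
This function satisfies $f\le0$, $f(0)=0$, $\nabla f(0)=0$, and $\nabla^2f(0)=-I$.

By (C1), $\|L\|=O(\varepsilon)$ and $\|L^{-1}\|=O(\varepsilon^{-1})$. Let $B$ be the closed ball about the origin of radius $R=r\sqrt n$, with $r>0$ small and fixed. Uniformly on $B$,
$$
\nabla^kf=O(\varepsilon^{k-2})\quad(2\le k\le5),
\qquad
\|\nabla^2f+I\|\le\tfrac12,
\qquad
-\tfrac34\|z\|^2\le f(z)\le-\tfrac14\|z\|^2.
\tag{5}
$$
The first bound is the chain rule. It gives $\|\nabla^2f+I\|\le C\varepsilon R=Cr$, which is the second for small $r$, and Taylor's theorem gives the third.

Write $\Delta$ for the Laplacian and $f_{1kk}=\partial_1\partial_k^2f(0)$. Both corrections will be expressed through
$$
b=\tfrac12\nabla\Delta f(0)=O(\varepsilon),
\qquad
b_1=\tfrac12\sum_{k=1}^mf_{1kk}.
$$

**Lemma 3.1 (Volume Slope).** *Under (C1),*
$$
\gamma_1'=\tfrac12\sum_{k=2}^mf_{1kk}=b_1-\tfrac12f_{111}=O(\varepsilon).
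$$

Indeed, by (4), deleting the first row and column of $-\nabla^2f(te_1)$ leaves $M^\top H_{-1}(\vartheta^*+tv_1)M$. Its log-determinant differs from that in (2) by a constant. At $t=0$ this matrix is the identity, so the derivative of its log-determinant is the trace of its derivative, namely $-\sum_{k\ge2}f_{1kk}$. This proves the lemma.

### 3.2 Profile Mean by Integration by Parts

Put $u(t)=f(te_1)$, so that $p_1'=(u'+\gamma_1')p_1$ on $[-R,R]$. Choosing the multiplier $g(t)=-t/u'(t)$, with $g(0)=1$, gives the exact identity
$$
(gp_1)'=(g'+\gamma_1'g-t)\,p_1.
\tag{6}
$$
Apart from tail terms, the mean of $t$ is thus the mean of $g'+\gamma_1'g$. This function is nearly constant, and its value at zero is $\tfrac12f_{111}+\gamma_1'=b_1$. Appendix A bounds the error.

**Lemma 3.2 (Profile Mean).** *Under (C1) and (C2), $\operatorname E_{p_1}(t)=b_1+O(\varepsilon^3)$.*

### 3.3 Variational Shift by Jensen's Inequality

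With $Z\sim\mathrm N_m(0,I)$, the whitened VB objective is
$$
F(d)=\operatorname Ef(d+Z)=\mathcal L(Ld)-\ell(\vartheta^*).
$$
The density of $Z$ is at most one, so Jensen's inequality and (5) give, for every $d\in\mathbb R^m$,
$$
e^{F(d)}\le\operatorname Ee^{f(d+Z)}
\le\operatorname Ee^{-\|d+Z\|^2/4}+\int_{B^c}e^{f(z)}\,dz.
\tag{7}
$$
This excludes distant maximisers. On bounded sets, $\nabla F(d)$ is close to $b-d$, which leads to the next lemma, proved in Appendix B.

**Lemma 3.3 (Variational Shift).** *Under (C1)–(C3), $F$ attains its maximum, and every maximiser satisfies $\hat d=b+O(\varepsilon^3)$.*

The result of Jamil and Rue (2026) now follows.

**Proposition 3.4 (Equivalence of Location Corrections).** *Under (C1)–(C3), the maximum in (1) is attained for all large $n$, and every maximiser satisfies*
$$
\bar\vartheta_j=\vartheta_j^*+\hat\delta_j+O(n^{-2}),\qquad j=1,\dots,m.
$$

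To prove it, note that $\hat\delta=L\hat d$, so $\hat\delta_1=\sigma\hat d_1$ by (4). By (3) and Lemmas 3.2 and 3.3,
$$
\bar\vartheta_1-\vartheta_1^*-\hat\delta_1
=\sigma\{\operatorname E_{p_1}(t)-\hat d_1\}
=O(\varepsilon^4)=O(n^{-2}).
$$
The index placed first was arbitrary, so the proposition holds for every $j$. The common leading term is
$$
\sigma b_1=\tfrac12\sum_{i,k,l}\Omega_{1i}\Omega_{kl}\,\partial_{ikl}\ell(\vartheta^*),
$$
which Jamil and Rue identified with the correction of Lindley (1980).

## 4 Discussion

### 4.1 Contrast With the Original Proof

The proof of Jamil and Rue (2026) is the only earlier one known to us. Whitening, the comparison through a common leading term, and the expansion of the VB stationarity equation all appear in their work. Table 1 lists the steps that differ.

**Table 1.** Ingredients of the two proofs.

| Step | Jamil and Rue (2026) | Present proof |
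|---|---|---|
| Volume slope | Schur complement, Jacobi's formula, derivative of a matrix inverse, conditional covariance | Jacobi's formula at the identity |
| Profile mean | Expansion of both integrals in a ratio, with parity cancellations and Gaussian moments | The identity (6) |
| Location of the VB maximiser | Laplace's approximation of the normalising constant, a Kullback–Leibler estimate, comparison with Hellinger distance, its triangle inequality, its closed form for Gaussians | The inequality (7) |

The largest saving is in the last row. The original argument establishes the sharp order $\hat\delta=O(n^{-1})$ separately, as an input to the stationarity equation. It is enough to know that $\hat d$ is bounded, since that equation then supplies the sharp order itself.

### 4.2 Contrast With Related Expansions

Dividing by the derivative of an exponent before integrating by parts is a classical device (Erdélyi, 1956). Integration by parts also has a history in posterior expansions, in the form of Stein's identity (Weng & Woodroofe, 2000). The closest precedent for Section 3.2 is Dehaene and Barthelmé (2015), who use polynomial multipliers to obtain a system of moment relations for strongly log-concave densities. The multiplier in (6) lets one relation suffice.

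Katsevich (2023) bounds the error of the third-derivative correction to the posterior mean, with explicit dependence on dimension. Katsevich and Rigollet (2024) use Hermite expansions to obtain an $O(n^{-2})$ mean error for Gaussian variational inference. They optimise the covariance as well, and study a distinguished stationary point near the mode. Here the covariance is fixed, the maximiser is global, and the comparison is with the profile (2). None of these results is used in our proof.

### 4.3 Limitations

The rate in Proposition 3.4 cannot be improved. Take $m=1$ and $\ell(x)=n(x-e^x)+\text{const}$, so that $e^\vartheta$ has a gamma posterior with shape and rate $n$. Then $\mathcal L(\delta)=n\{\delta-e^{\delta+1/(2n)}\}+\text{const}$ and, with $\psi$ the digamma function,
$$
\vartheta^*=0,\qquad
\hat\delta=-\frac1{2n},\qquad
\bar\vartheta=\psi(n)-\log n=-\frac1{2n}-\frac1{12n^2}+O(n^{-4}).
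$$

As in the original statement, the constants may depend on $m$. The result concerns the exact quantities (1)–(3), and does not bound errors from quadrature or skew-normal fitting.

## 5 Conclusion

In Cholesky coordinates, the two location corrections reduce to the same sum $\tfrac12\sum_kf_{1kk}$. The VB shift produces the whole sum at once. The profile obtains the first term from its asymmetry and the others from the volume slope.

## A Proof of Lemma 3.2 (Profile Mean)

On $[-R,R]$, the bounds (5) show that
$$
\frac1{g(t)}=-\int_0^1u''(st)\,ds
$$
is at least $\tfrac12$ and has $k$th derivative $O(\varepsilon^k)$ for $0\le k\le3$. Hence $g^{(k)}=O(\varepsilon^k)$ for these $k$. The same formula gives $g(0)=1$ and $g'(0)=\tfrac12f_{111}$. By Lemma 3.1 and Taylor's theorem,
$$
g'(t)+\gamma_1'g(t)=b_1+\kappa t+O(\varepsilon^3t^2),
$$
with a constant $\kappa=O(\varepsilon^2)$.

Again by (5), $p_1(t)\le Ce^{-t^2/4+|t|}$ on $[-R,R]$, because the integral of $e^{u(t)+\gamma_1't}$ over $[0,1]$ is bounded away from zero. Integrating (6) over $[-R,R]$ therefore leaves exponentially small boundary terms, and gives
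$$
\int_{-R}^{R}\{b_1-(1-\kappa)t\}\,p_1(t)\,dt=O(\varepsilon^3).
$$
By (C2), the same bound holds for the integral over $\mathbb R$. Thus $(1-\kappa)\operatorname E_{p_1}(t)=b_1+O(\varepsilon^3)$, and the lemma follows since $\kappa b_1=O(\varepsilon^3)$. ∎

## B Proof of Lemma 3.3 (Variational Shift)

Write $f=P+\rho$, where $P$ is the Taylor polynomial of degree four at the origin. We first bound the remainder. For each fixed $K>0$, we have $\operatorname E\{|\rho(Z)|e^{K\|Z\|}\}=O(n)$. This is because $P$ has bounded coefficients and, by $f\le0$ and (C3),
$$
\operatorname E\{|f(Z)|e^{K\|Z\|}\}
\le\sum_{s\in\{-K,K\}^m}\operatorname E\{|f(Z)|e^{s^\top Z}\}
=-\sum_{s}e^{\|s\|^2/2}F(s)=O(n).
$$
Since $\rho(z)=O(\varepsilon^3\|z\|^5)$ on $B$ and $1\le e^{\|z\|-R}$ off $B$, the bound improves to
$$
\operatorname E\{|\rho(Z)|e^{K\|Z\|}\}
\le O(\varepsilon^3)+e^{-R}\operatorname E\{|\rho(Z)|e^{(K+1)\|Z\|}\}
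=O(\varepsilon^3).
$$

On any fixed ball, we may therefore differentiate $\operatorname E\rho(d+Z)=\operatorname E\{\rho(Z)e^{d^\top Z-\|d\|^2/2}\}$ under the expectation, and both this function and its gradient are $O(\varepsilon^3)$. In particular, $F(0)\to-m/2$. As $\nabla P$ is cubic, we also have, uniformly on that ball,
$$
\begin{aligned}
\nabla F(d)
&=\nabla P(d)+\tfrac12\Delta\nabla P(d)+O(\varepsilon^3)\\
&=b-d+O\bigl(\varepsilon\|d\|^2+\varepsilon^2\|d\|+\varepsilon^3\bigr).
\end{aligned}
\tag{8}
$$

Now consider the right-hand side of (7). Its first term does not depend on $n$ and vanishes as $\|d\|\to\infty$. Its second term vanishes as $n\to\infty$, since $\int_Be^f=O(1)$ by (5), while $\int_{B^c}e^f/\int_Be^f\to0$ by (C2) and $\|L^{-1}\|=O(\sqrt n)$. Because $e^{F(0)}\to e^{-m/2}>0$, all $d$ with $F(d)\ge F(0)$ lie in one fixed ball.

Hence $F$ attains its maximum, and every maximiser $\hat d$ is $O(1)$ and stationary. Setting (8) to zero gives $\hat d=O(\varepsilon)$. Substituting this into the error term of (8) gives $\hat d=b+O(\varepsilon^3)$. ∎

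## C Remarks on the Regularity Conditions

These remarks support the claims in Section 2 and are not used in the proof. We assume (C1) throughout.

First, exponential tail decay implies (C2). Suppose that for each $r>0$ there are $c>0$ and $K_n\to\infty$ such that
$$
\ell(\vartheta^*+x)-\ell(\vartheta^*)\le-cn-K_n\|x\|,\qquad\|x\|>r.
$$
This includes any bound of the form $-c'n\|x\|$ with $c'>0$. Since $\|v_j\|$ has exact order $\varepsilon$, the tilt satisfies $|t\gamma_j'|\le C\|tv_j\|$ and is absorbed by the last term. After division by the height at the mode, the unnormalised tail integrals in (C2) are thus $O(e^{-cn})$ and $O(ne^{-cn})$ for some $c>0$. By (5), their normalising constants are at least constant multiples of $n^{-m/2}$ and $1$, respectively.

Second, (C3) holds whenever, for some fixed $A>0$,
$$
\int\{\ell(\vartheta^*)-\ell(\vartheta^*+x)\}\,e^{-A\|x\|^2}dx=O(n).
\tag{9}
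$$
Inside the ball of (C1), the term in braces is $O(n)$. Outside it, for $\delta=O(n^{-1/2})$, the $\mathrm N_m(\delta,\Omega)$ density is at most $Cn^{m/2}e^{-cn\|x\|^2}\le e^{-A\|x\|^2}$.

Condition (9) permits growth of order $ne^{C\|x\|}$, such as arises from log-variance parameters. It also holds in the classical setting $\ell=n\ell_1+\ell_0+\text{const}$, with $\ell_0,\ell_1$ fixed and bounded above and $\vartheta^*$ bounded, provided $\mathcal L(\delta)$ is finite for a single $n$ and $\delta$. In that case both $\ell_0$ and $\ell_1$ are integrable against one fixed Gaussian, which gives (9) for large $A$.

Third, smoothness, positivity, and tail decay alone do not imply the proposition. Let $m=1$, let $\chi\ge0$ be a nonzero smooth function supported in $[1,2]$, and take
$$
\ell(x)-\ell(0)=-\tfrac12nx^2-e^{5n}\chi(x).
$$
Conditions (C1) and (C2) hold with $\vartheta^*=0$ and $b=0$, so $\bar\vartheta=O(n^{-2})$ by Lemma 3.2. For $|\delta|\le1$, the $\mathrm N(\delta,n^{-1})$ density on $[1,2]$ is at least $e^{-9n/2}$, and hence $\mathcal L(\delta)-\ell(0)\le-ce^{n/2}$. At $\delta=-3$, that density is at most $\sqrt n\,e^{-8n}$, so $\mathcal L(-3)-\ell(0)=O(n)$. Consequently $|\hat\delta|>1$ for large $n$, and any proof of the proposition must use some condition such as (C3).
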